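# When Two Heads Meet One Contraction: A Short Proof of the PUFE Generalization Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The PUFE framework of Tang, Pu and Tian (2026) rests on a uniform generalization bound for a regularized Positive-Unlabeled (PU) objective with two neural networks. The existing proof estimates six Rademacher complexities, contracts in two variables, and imports a complexity theorem for deep networks. We give a shorter proof in which one scalar contraction lemma, proved without case distinctions, handles both the layers and the losses. A softplus identity removes the two-variable contraction, and the variance penalty becomes a copy of the coordination loss. The network estimate is proved in full, and the only imported theorem is McDiarmid's inequality. No coefficient of the original bound increases, and its confidence term decreases by a factor of at least three.

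## 1. Introduction

Generalized Zero-Shot Learning (GZSL) asks a classifier to handle a mixture of seen and unseen categories after training on the seen ones alone. Tang et al. (2026) treat the separation of the two groups as a PU problem. Their method, PUFE, fits a propensity network and a posterior network with a likelihood loss and two regularizers. Their main theorem (Theorem 4.1 there) bounds the gap between the empirical and expected objectives, uniformly over norm-bounded networks.

Three features complicate the analysis: the losses **couple the two networks**, the variance penalty **is not a sample average**, and the networks **are deep**. The existing proof uses a separate tool for each. We show that the first two disappear when the objective is rewritten. What remains is built from linear operations and Lipschitz functions of one variable, so one contraction lemma suffices.

This paper makes three contributions.

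(1) We reduce the whole objective to scalar operations, using an identity for the unlabeled loss and one auxiliary parameter for the variance.

(2) We shorten the underlying estimates. The contraction lemma needs no cases, and the network estimate needs no concentration inequality.

(3) We recover the theorem under its original hypotheses, with equal or smaller constants.

## 2. Related Work

### 2.1. Norm-Based Generalization Bounds

**Rademacher Methods.** Combining symmetrization with bounded differences is standard (Koltchinskii & Panchenko, 2002; Bartlett & Mendelson, 2002), and we follow this scheme. The only earlier proof of the PUFE bound that we know is in Appendix A of Tang et al. (2026).

**Peeling Methods.** Neyshabur et al. (2015) bound the complexity of a network by removing its layers one at a time, losing a factor of two at each. Golowich et al. (2018) do this inside an exponential moment, which gives the factor $\sqrt{2l\log 2}+1$ in the PUFE bound. The induction in our Lemma A.2 is their idea, applied to scalar-valued networks. Later bounds also use operator norms (Sellke, 2023; Shamir, 2026) and are not needed here.

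Golowich et al. finish with a mean estimate and a concentration inequality at the input layer. We instead compare even moments term by term, as in the classical proof of Khintchine's inequality, and sum the series for $\cosh$. Such $\cosh$ bounds in Hilbert space are known (Pinelis, 1994).

### 2.2. Contraction Inequalities

The statement of Lemma A.1 and its reduction to one coordinate are due to Ledoux & Talagrand (1991, Eq. (4.20)), whose proof then distinguishes four cases. Meir & Zhang (2003) give a short proof for plain expectations, but peeling requires exponential moments. Maurer (2016) treats Lipschitz functions of several variables with an additional factor $\sqrt2$, which would not give the constants required here.

Reducing a function of two variables to scalar maps is a familiar device, as in $\max(a,b)=(a+b+|a-b|)/2$. We know no earlier source for identity (3) or for our one-coordinate argument in Lemma A.1, although both are elementary.

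## 3. The Proposed Scalar Reduction

### 3.1. Semantic-Space PU Objective

**Samples.** Let $s_1,\dots,s_{n+m}$ be independent vectors in the ball $\|s\|_2\le B$. The first $n$ have law $\mathcal D_P$ and form $S_P$. The other $m$ have law $\mathcal D_U$ and form $S_U$. Let $S_C$ be the combined sample, and let $\mathcal D_C=(n\mathcal D_P+m\mathcal D_U)/(n+m)$ be the pooled law, written $\mathcal D_P\cup\mathcal D_U$ by Tang et al. For $Q\in\{P,U,C\}$, we write $n_Q$ for the size of $S_Q$ and $\hat{\mathbb E}_Q$ for the average over $S_Q$.

**Networks.** As in the theorem of Golowich et al. on which the original bound is based, each of $f_1,f_2$ is a real-valued network
$$s\mapsto W_l\,\phi_{l-1}\big(W_{l-1}\cdots\phi_1(W_1s)\big).$$
The activations are fixed, element-wise, 1-Lipschitz and positive-homogeneous, so $\phi_i(0)=0$. The matrices of $f_j$ satisfy $\|W_i\|_F\le M^{(i)}_{f_j}$. Put
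$$B_j=B\prod_{i=1}^l M_{f_j}^{(i)},\qquad K_j=\big(\sqrt{2l\log2}+1\big)B_j .$$
Activations do not increase Euclidean norms, so $|f_j(s)|\le B_j$.

**Risks.** With $\sigma(x)=1/(1+e^{-x})$, the losses are
$$l_p(a,b)=-\log\big(\sigma(a)\sigma(b)\big),\qquad l_u(a,b)=-\log\big(1-\sigma(a)\sigma(b)\big),$$
$$l_{\rm coord}(a,b)=\big(\sigma(a)-\sigma(b)\big)^2 .$$
For nonnegative weights $\lambda_{\rm coord},\lambda_{\rm geo},\lambda_{\rm com}$, the empirical risk is
$$
\begin{aligned}
\hat R_{\rm total}={}&\hat{\mathbb E}_P\,l_p(f_1,f_2)+\hat{\mathbb E}_U\,l_u(f_1,f_2)+\lambda_{\rm coord}\,\hat{\mathbb E}_C\,l_{\rm coord}(f_1,f_2)\\
&+\lambda_{\rm geo}\Big(\hat{\mathbb E}_U\,\sigma(f_2)-\hat{\mathbb E}_P\,\sigma(f_2)+\lambda_{\rm com}\widehat{\rm Var}_P\,\sigma(f_2)\Big),
\end{aligned}\tag{1}
$$
where the empirical variance has divisor $n$. The expected risk $R_{\rm total}$ is the same expression with means and variance taken under the laws $\mathcal D_Q$.

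### 3.2. Rewriting the Objective

**Likelihood Losses.** Let $\zeta(x)=\log(1+e^x)$ and $\chi(x)=\zeta(x)-x/2$. Since $\zeta'=\sigma$ and $\sigma'=\sigma(1-\sigma)$,
$$\zeta,\ \chi,\ \sigma\ \text{ are Lipschitz with constants }\ 1,\ \tfrac12,\ \tfrac14 .\tag{2}$$
From $1-\sigma(b)=e^{-\zeta(b)}$ we get $1-\sigma(a)\sigma(b)=(1+e^{a-\zeta(b)})/(1+e^a)$. Hence $l_u(a,b)=\zeta(a)-\zeta(a-\zeta(b))$. Substituting $\zeta(x)=\chi(x)+x/2$ in the two outer terms cancels the part linear in $a$:
$$l_u(a,b)=\chi(a)+\tfrac12\zeta(b)-\chi\big(a-\zeta(b)\big).\tag{3}$$
The positive loss is simply $l_p(a,b)=\zeta(-a)+\zeta(-b)$.

**Variance Penalty.** A variance is the least mean squared distance to a constant, and the minimum is attained at the mean. Every mean of $\sigma(f_2)$ equals $\sigma(u)$ for some $|u|\le B_2$. We therefore enlarge the parameter to $\omega=(f_1,f_2,u)$ with $|u|\le B_2$, and define
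$$
\begin{aligned}
g_P&=l_p(f_1,f_2)-\lambda_{\rm geo}\,\sigma(f_2)+\lambda_{\rm geo}\lambda_{\rm com}\,l_{\rm coord}(u,f_2),\\
g_U&=l_u(f_1,f_2)+\lambda_{\rm geo}\,\sigma(f_2),\\
g_C&=\lambda_{\rm coord}\,l_{\rm coord}(f_1,f_2).
\end{aligned}\tag{4}
$$
Let $\hat J(\omega)=\sum_Q\hat{\mathbb E}_Q\,g_Q$ and $J(\omega)=\mathbb E\hat J(\omega)$. Then $\hat R_{\rm total}=\min_u\hat J$ and $R_{\rm total}=\min_uJ$, so
$$\big|R_{\rm total}-\hat R_{\rm total}\big|\le\sup_u\big|J-\hat J\big| .\tag{5}$$

## 4. Theoretical Analysis

We first state the bound that our argument gives, and then deduce the original one.

### 4.1. Generalization Bound for the Dual-Head Objective

**Theorem 4.1** (Generalization Bound). *Let $\mathcal F$ be a class of network pairs as in Section 3.1. Suppose that, throughout $\mathcal F$, $l_p\le A$ on the support of $\mathcal D_P$ and $l_u\le A$ on the support of $\mathcal D_U$. For $0<\delta<1$, with probability at least $1-\delta$,*
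$$\sup_{(f_1,f_2)\in\mathcal F}\big|R_{\rm total}-\hat R_{\rm total}\big|\le\sum_{Q\in\{P,U,C\}}\frac{\Gamma_Q+\Delta_Q\sqrt{\log(2/\delta)/2}}{\sqrt{n_Q}},\tag{6}$$
*where*
$$
\begin{aligned}
\Gamma_P&=2(K_1+K_2)+\lambda_{\rm geo}\big(\tfrac12+\lambda_{\rm com}\big)K_2,&\qquad \Delta_P&=A+\lambda_{\rm geo}+\lambda_{\rm geo}\lambda_{\rm com},\\
\Gamma_U&=2(K_1+K_2)+\tfrac12\lambda_{\rm geo}K_2,& \Delta_U&=A+\lambda_{\rm geo},\\
\Gamma_C&=\lambda_{\rm coord}(K_1+K_2),& \Delta_C&=\lambda_{\rm coord}.
\end{aligned}
$$

Here $\Gamma_Q$ accounts for the complexity of $g_Q$, and $\Delta_Q$ for its range (proof in Appendix A).

### 4.2. Recovery of the Original Bound

**Corollary 4.2** (Tang et al., 2026, Theorem 4.1). *Under the same hypotheses, with probability at least $1-\delta$, every pair in $\mathcal F$ satisfies*
$$
\begin{aligned}
\big|R_{\rm total}-\hat R_{\rm total}\big|\le{}&3\sqrt{\frac{\log(2/\delta)}2}\left(\frac{\lambda_{\rm coord}}{\sqrt{n+m}}+\frac{\lambda_{\rm geo}+A}{\sqrt m}+\frac{3\lambda_{\rm com}\lambda_{\rm geo}+\lambda_{\rm geo}+A}{\sqrt n}\right)\\
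&+2K_1\left(\frac1{\sqrt n}+\frac1{\sqrt m}+\frac{2\lambda_{\rm coord}}{\sqrt{n+m}}\right)\\
&+K_2\left(\frac{108+(86\lambda_{\rm com}+27)\lambda_{\rm geo}}{54\sqrt n}+\frac{4+\lambda_{\rm geo}}{2\sqrt m}+\frac{4\lambda_{\rm coord}}{\sqrt{n+m}}\right).
\end{aligned}
$$

Indeed, this right-hand side arises from (6) by replacing $\lambda_{\rm com}$ with $\frac{43}{27}\lambda_{\rm com}$ in $\Gamma_P$ and with $3\lambda_{\rm com}$ in $\Delta_P$, and then multiplying $\Gamma_C$ by four and each $\Delta_Q$ by three. None of these changes decreases it.

## 5. Comparison with the Existing Proof

Table 1 compares the two arguments. The middle column includes the results that Tang et al. cite, since we prove their counterparts.

*Table 1.* Steps of the two proofs.

| Step | Existing proof and its sources | This proof |
|---|---|---|
| Scalar contraction | Four cases | No cases |
| Two-variable contraction | Used for three losses | Not used |
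| Loss estimates | Six complexities, eight derivative bounds | Two rules, applied using (2) and (3) |
| Hidden layers | Exponential peeling of vector-valued layers | The same idea, for scalar networks |
| Input layer | Mean estimate and concentration | Termwise moment comparison |
| Variance | Second moment and squared mean treated separately | Coordination loss reused |
| Confidence | Six deviation bounds | Two tails of one process |

The reduction also settles two points that the existing proof passes over. Its Eqs. (44)–(46) apply the scalar theorem of Ledoux and Talagrand to losses of two variables, and our estimates (9) justify the resulting constants. It also combines its deviation bounds without dividing the failure probability among them, whereas (6) accounts for both of the events it uses.

## 6. Conclusion

After two elementary rewritings, the PUFE objective involves only linear operations and scalar Lipschitz maps. One contraction lemma then controls it from the input layer to the loss. This gives the full generalization bound by a shorter argument and with smaller constants.

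## References

Bartlett, P. L. and Mendelson, S. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 3:463–482, 2002.

Golowich, N., Rakhlin, A., and Shamir, O. Size-independent sample complexity of neural networks. *COLT*, 2018. arXiv:1712.06541.

Koltchinskii, V. and Panchenko, D. Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics*, 30:1–50, 2002.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Maurer, A. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016. arXiv:1605.00251.

McDiarmid, C. On the method of bounded differences. *Surveys in Combinatorics*, pp. 148–188, 1989.

Meir, R. and Zhang, T. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 4:839–860, 2003.

Neyshabur, B., Tomioka, R., and Srebro, N. Norm-based capacity control in neural networks. *COLT*, 2015. arXiv:1503.00036.

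Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22:1679–1706, 1994.

Sellke, M. On size-independent sample complexity of ReLU networks. arXiv:2306.01992, 2023.

Shamir, O. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.

Tang, L., Pu, K., and Tian, Y. When generalized zero-shot learning meets PU learning: A plug-and-play framework for seen-class bias mitigation. *ICML*, PMLR 306, 2026.

## A. Generalization Analysis

Throughout, $r_1,r_2,\dots$ are independent uniform signs. All suprema below are suprema of continuous functions of the sample, so they are measurable.

### A.1. Scalar Contraction

**Lemma A.1.** *Let $T\subset\mathbb R^k$ be nonempty and bounded. Let $\psi:\mathbb R\to\mathbb R$ be 1-Lipschitz with $\psi(0)=0$, and let $G:\mathbb R\to\mathbb R$ be convex and nondecreasing. Then*
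$$\mathbb E\,G\Big(\sup_{t\in T}\sum_ir_i\psi(t_i)\Big)\le\mathbb E\,G\Big(\sup_{t\in T}\sum_ir_it_i\Big).$$

*Proof.* We remove $\psi$ from one coordinate $i$ at a time. Fix the other signs, and let $h(t)$ be the sum of the other terms. Define $c$ and $z$ by the two equations
$$\sup_t\big(h(t)\pm t_i\big)=c\pm z .$$
Then $h(t)+|\psi(t_i)-\psi(z)|\le h(t)+|t_i-z|\le c$ for every $t$, so
$$\sup_t\big(h(t)\pm\psi(t_i)\big)\le c\pm\psi(z).$$
The function $H(y)=\frac12G(c+y)+\frac12G(c-y)$ is even and convex, and $|\psi(z)|\le|z|$. Thus the average over $r_i$ with $\psi$ present is at most $H(\psi(z))\le H(z)$, and $H(z)$ is the average with $\psi$ removed. $\square$

For a uniformly bounded family $g=(g_\omega)$ of functions on the ball, define
$$\rho(g)=\sup_{k\ge1}\ \sup_{\|x_1\|,\dots,\|x_k\|\le B}\ \frac1{\sqrt k}\,\mathbb E\sup_\omega\sum_{i=1}^kr_i\,g_\omega(x_i).$$
It obeys two rules:
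$$\rho(g+g')\le\rho(g)+\rho(g'),\qquad \rho(\psi\circ g)\le L\,\rho(g)\quad\text{for $L$-Lipschitz }\psi .\tag{7}$$
The first follows by splitting the supremum. The second is Lemma A.1 for $G(y)=y$ and $(\psi-\psi(0))/L$, since $\psi(0)\sum_ir_i$ has mean zero.

### A.2. Network Complexity

**Lemma A.2.** *For $j=1,2$, the family of networks $f_j$ satisfies $\rho(f_j)\le\sqrt{2l\log2}\,B_j$.*

*Proof.* The case $B_j=0$ is trivial. Otherwise, by homogeneity, we may take $B$ and all norm bounds equal to one. Let $\mathcal N_d$ consist of the real-valued networks of depth $d$, of any widths, with activations $\phi_1,\dots,\phi_{d-1}$ and Frobenius norms at most one. Fix $x_1,\dots,x_k$ in the unit ball and $\tau>0$, and set
$$X_d=\sup_{f\in\mathcal N_d}\sum_ir_if(x_i).$$

Take a network in $\mathcal N_{d+1}$ with output weights $v_q$, and let $w_q$ be the rows of its preceding matrix. By homogeneity it equals $\sum_qv_q\|w_q\|\,\phi_d(h_q)$ for some $h_q\in\mathcal N_d$. Cauchy–Schwarz gives $\sum_q|v_q|\,\|w_q\|\le1$, and therefore
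$$X_{d+1}\le\max_\pm\ \sup_{h\in\mathcal N_d}\ \pm\sum_ir_i\,\phi_d(h(x_i)).$$
The two suprema have the same law. Bounding the larger of their exponentials by the sum, and applying Lemma A.1 with $G(y)=e^{\tau y}$, we obtain
$$\mathbb Ee^{\tau X_{d+1}}\le2\,\mathbb Ee^{\tau X_d}.\tag{8}$$

At the input layer, $X_1=\|\sum_ir_ix_i\|$. In the expansion of $X_1^{2p}=\big(\sum_{i,i'}r_ir_{i'}\langle x_i,x_{i'}\rangle\big)^p$, each product of signs has mean $0$ or $1$, and each product of inner products is at most $1$. Hence $\mathbb EX_1^{2p}\le\mathbb E(\sum_ir_i)^{2p}$ for every integer $p\ge0$. Summing the power series gives
$$\mathbb Ee^{\tau X_1}\le2\,\mathbb E\cosh(\tau X_1)\le2\,\mathbb E\cosh\Big(\tau\sum_ir_i\Big)=2(\cosh\tau)^k\le2e^{k\tau^2/2}.$$
By Jensen's inequality and (8), $\tau\,\mathbb EX_l\le l\log2+k\tau^2/2$. The choice $\tau=\sqrt{(2l\log2)/k}$ yields $\mathbb EX_l\le\sqrt{2kl\log 2}$. $\square$

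### A.3. Proof of Theorem 4.1

**Complexity of the Losses.** For the constant functions $|u|\le B_2$ we have $\rho(u)\le B_2$, because $\mathbb E|\sum_{i\le k}r_i|\le\sqrt k$. With Lemma A.2, this gives
$$\rho(f_j)\le K_j,\qquad\rho(u)+\rho(f_2)\le K_2 .$$
For any families $a$ and $b$, the rules (7) and the formulas of Section 3.2 give
$$
\begin{aligned}
\rho\big(l_p(a,b)\big)&\le\rho(a)+\rho(b),\\
\rho\big(l_u(a,b)\big)&\le\tfrac12\rho(a)+\tfrac12\rho(b)+\tfrac12\big(\rho(a)+\rho(b)\big)=\rho(a)+\rho(b),\\
\rho\big(l_{\rm coord}(a,b)\big)&\le2\rho\big(\sigma(a)-\sigma(b)\big)\le\tfrac12\big(\rho(a)+\rho(b)\big).
\end{aligned}\tag{9}
$$
The last line uses the 2-Lipschitz map $y\mapsto\min(y^2,1)$. Inserting (9) and $\rho(\pm\sigma(f_2))\le K_2/4$ into (4) yields $2\rho(g_Q)\le\Gamma_Q$ for $Q=P,U,C$.

**Expected Deviation.** Let $\Phi_\pm=\sup_\omega\pm(\hat J-J)$, and let $(s_i')$ be an independent copy of the sample. Splitting the supremum over $Q$ and applying Jensen's inequality,
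$$\mathbb E\Phi_\pm\le\sum_Q\mathbb E\sup_\omega\frac{\pm1}{n_Q}\sum_{s_i\in S_Q}\big(g_Q(s_i)-g_Q(s_i')\big).$$
Exchanging $s_i$ and $s_i'$ preserves the joint law, so we may multiply the $i$-th difference by $r_i$. Separating the two copies then gives
$$\mathbb E\Phi_\pm\le\sum_Q\frac{2\rho(g_Q)}{\sqrt{n_Q}}\le\sum_Q\frac{\Gamma_Q}{\sqrt{n_Q}} .\tag{10}$$

**Concentration.** We use the inequality of McDiarmid (1989): *if $\Phi$ is a function of independent variables, and changing the $i$-th variable changes $\Phi$ by at most $c_i$, then for $0<\eta<1$,*
$$\Pr\Big(\Phi>\mathbb E\Phi+\|c\|_2\sqrt{\log(1/\eta)/2}\Big)\le\eta .$$

By (4), on the support of $\mathcal D_Q$ the function $g_Q$ takes values in an interval of length $\Delta_Q$. So both $\Phi_+$ and $\Phi_-$ satisfy the hypothesis with $c=\sum_Q(\Delta_Q/n_Q)\mathbf 1_Q$, where $\mathbf 1_Q$ is the indicator vector of the indices of $S_Q$. The triangle inequality gives
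$$\|c\|_2\le\sum_Q\frac{\Delta_Q}{\sqrt{n_Q}} .$$
Take $\eta=\delta/2$ for each sign and use (10). With probability at least $1-\delta$, the quantity $\sup_\omega|J-\hat J|=\max(\Phi_+,\Phi_-)$ is at most the right-hand side of (6). The theorem follows from (5). $\square$
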